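# Stochastic Mixability and the Computational Cost of Learning Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic mixability is a condition under which few observations suffice for learning, even if the model is wrong. We show that for halfspaces in $\mathbb R^d$ it also governs the amount of computation. Suppose that the best halfspace is not nearly constant. Under any isotropic log-concave input distribution, stochastic mixability then allows excess risk $\epsilon$ to be reached in time polynomial in $d$ and nearly linear in $1/\epsilon$, with no assumption on the Bayes classifier. For Gaussian inputs and mixability constant $\eta$, the exponent of $d$ is $O(1/\eta^2)$, and we prove a matching lower bound for statistical query algorithms. Under the generalized margin condition with parameter $\kappa$, the exponent is therefore $\Theta(\epsilon^{-2(\kappa-1)/\kappa})$. Any margin condition that is asymptotically weaker than stochastic mixability leads to an unbounded exponent. Along the way we obtain a proper agnostic learner for halfspaces under log-concave distributions that runs in polynomial time for each fixed accuracy.

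## 1 Introduction

In *statistical learning*, a learner receives independent copies of a pair $(X,Y)$ and tries to predict $Y$ from $X$ almost as well as the best element $f^*$ of a model $\mathcal F$. Its cost is the number of observations needed to bring the *excess risk* below $\epsilon$. For halfspaces in $\mathbb R^d$ and $0/1$-loss, this number is of order $d/\epsilon^2$ in the worst case.

In *computational learning*, the learner is charged for its running time as well, and halfspaces become much more expensive. Even for Gaussian $X$, polynomial regression takes time $d^{O(1/\epsilon^2)}$ [6, 7], and this exponent is optimal among statistical query algorithms [8].

Both costs drop for favorable distributions. The conditions used to describe such distributions in the two theories look alike, but they treat misspecification differently.

**Fast Rates and Fast Algorithms** Van Erven, Grünwald, Reid and Williamson [1] introduced *$\eta$-stochastic mixability* as a condition for fast statistical rates. For bounded losses they showed that it is the case $\kappa=1$ of a generalized *margin condition*. Other values of $\kappa$ correspond to letting $\eta$ decrease with the target accuracy, as $\epsilon^{(\kappa-1)/\kappa}$. These conditions compare $f^*$ only to other members of the model, so the Bayes classifier may lie far outside it.

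Polynomial-time algorithms for halfspaces are known under the noise conditions of Massart and of Tsybakov [4, 5, 9, 10, 11, 12]. Those conditions compare $f^*$ to *all* classifiers, and so force the Bayes classifier to be a halfspace. Dropping this requirement does not change the standard statistical rates. We ask what it does to the running time.

**Our Contribution** We show that the answer is given by the constant $\eta$. Assume that each side of $f^*$ has probability at least a constant $\gamma$. On the algorithmic side, we prove that **(a)** for every isotropic log-concave input distribution, $\eta$-stochastic mixability allows a halfspace with excess risk $\epsilon$ to be found in time $d^{K(\eta,\gamma)}\,\tilde O(1/\epsilon)$; and that **(b)** for Gaussian inputs the exponent of $d$ is $O(1/\eta^2)$, even if mixability is required only of predictors with excess risk at least $\epsilon$.

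In the other direction, we prove that **(c)** statistical query algorithms need an exponent of order $1/\eta^2$. Under the generalized margin condition, the exponent is consequently of order $\epsilon^{-2(\kappa-1)/\kappa}$. This runs from a constant at $\kappa=1$ to the agnostic value $\epsilon^{-2}$ as $\kappa\to\infty$, whereas Tsybakov's original condition permits polynomial time for every fixed $\kappa$. More generally, **(d)** among margin conditions with an arbitrary monotone modulus, stochastic mixability is exactly the boundary of polynomial complexity.

The main obstacle to (a) is that mixability says nothing about classifiers outside the model. The output of polynomial regression can have very small risk without being close to $f^*$. We overcome this by showing that **(e)** under any isotropic log-concave distribution, and for arbitrary labels, a *halfspace* with excess risk $\delta$ can be found in time $d^{K(\delta)}$.

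**Outline** Section 2 fixes the setting. In §3 we develop the search procedure behind (e), and in §4 we localize it to obtain (a) and (b). The lower bound is proved in §5 and applied to margin conditions in §6, which gives (c) and (d). Earlier work is discussed in §7. The longer proofs are in the appendix.

## 2 Halfspaces and Stochastic Mixability

### 2.1 Halfspaces

Let $P^*$ be the distribution of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, with $d\ge2$, and let $\ell$ be the $0/1$-loss. The model $\mathcal F$ consists of all halfspaces $\operatorname{sign}(w\cdot x-b)$, including the two constant ones. We write
$$R(f)=P^*(f(X)\ne Y),\qquad \mathcal E(f)=R(f)-R(f^*),\qquad V(f,g)=P^*(f(X)\ne g(X)),$$
where $f^*$ minimizes $R$ over $\mathcal F$. A halfspace is *$\gamma$-balanced* if it takes each of its two values with probability at least $\gamma$.

Throughout, $X$ is *isotropic log-concave*: it has mean zero, identity covariance and a log-concave density. The learner does not know this density. "Gaussian" means standard Gaussian unless stated otherwise. The letters $c,C$ denote positive constants that may change between occurrences. We use three known facts.

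- **(F1)** Log-concavity is preserved by taking marginals and by conditioning on a convex set.
- **(F2)** An isotropic log-concave density $p$ in one or two dimensions satisfies $p(x)\le Ce^{-c|x|}$ everywhere, and $p(x)\ge c$ for $|x|\le1/9$.
- **(F3)** If $Z$ is log-concave in $\mathbb R^m$, then every polynomial $p$ satisfies the Poincaré inequality
$$\operatorname{Var}p(Z)\le\Lambda\,\mathbf E|\nabla p(Z)|^2,\qquad \Lambda=C\ln(m+1)\,\|\operatorname{Cov}Z\|_{\rm op}.$$
For Gaussian $Z$ one may take $\Lambda=1$.

Facts (F1) and (F2) are standard; see [15, Section 5]. The exponential decay in (F2) follows from the pointwise bounds given there by log-concavity along rays. The logarithmic bound in (F3) is Klartag's theorem [14].

Running time counts observations and arithmetic operations, with exact linear algebra. We write $T(\delta)$ for any bound of the form
$$T(\delta)=\begin{cases}d^{K(\delta)}&\text{in general,}\\ d^{C/\delta^2}\exp(C\delta^{-C})&\text{in the Gaussian case.}\end{cases}\tag{1}$$
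Here $K$ and $C$ may also depend on $\gamma$, or on the constant $A$ of Lemma 3, when these occur. The notation $\tilde O$ hides powers of $\ln(1/\epsilon)$.

### 2.2 Stochastic Mixability

As in [1], let $\mathcal F_\epsilon=\{f^*\}\cup\{f\in\mathcal F\mid\mathcal E(f)\ge\epsilon\}$, so that $\mathcal F_0=\mathcal F$.

**Definition 1** (Stochastic Mixability [1])**.** The triple $(\ell,\mathcal F_\epsilon,P^*)$ is *$\eta$-stochastically mixable* if
$$\mathbf E\left[e^{-\eta(\ell(Y,f(X))-\ell(Y,f^*(X)))}\right]\le1\qquad\text{for all }f\in\mathcal F_\epsilon.\tag{2}$$

For $0/1$-loss the connection with the margin condition has an exact form.

**Proposition 1.** *For $\eta>0$, condition (2) holds if and only if $\mathcal E(f)\ge\tanh(\eta/2)\,V(f,f^*)$ for all $f\in\mathcal F_\epsilon$. For $\eta\le1$ it therefore implies*
$$V(f,f^*)\le3\mathcal E(f)/\eta\qquad\text{for all }f\in\mathcal F_\epsilon.\tag{3}$$

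*Proof.* The excess loss equals $\pm1$ with probabilities $(V\pm\mathcal E)/2$ and is zero otherwise. The expectation in (2) is thus $1+V(\cosh\eta-1)-\mathcal E\sinh\eta$. Finally, $\tanh(\eta/2)\ge\eta/3$ on $[0,1]$. □

**Example 1.** Since $V\le1$, the triple $(\ell,\mathcal F_\epsilon,P^*)$ is $\epsilon$-stochastically mixable for every $P^*$. Agnostic learning is therefore the case $\eta=\epsilon$.

Massart's condition is that $f^*(x)\mathbf E[Y\mid X=x]\ge h>0$ for all $x$. It gives $\mathcal E\ge hV$, and hence stochastic mixability of all of $\mathcal F$.

Much less will do. Let $X$ be Gaussian and $f^*=\operatorname{sign}(x_1)$. Impose Massart's condition only on the slab $|x_1|\le a$, and allow arbitrary labels elsewhere. Then
$$R(f)-R(f^*)\ge hV(f,f^*)-2P^*(f\ne f^*,\,|X_1|>a)\ge(h-Ce^{-ca})\,V(f,f^*),$$
where the last step is explained in §A.1. For a large enough constant $a$ the problem is stochastically mixable, although the Bayes classifier is unrestricted on a set of constant probability.

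## 3 Proper Learning by Decoupling

This section does not use mixability. We first record how disagreement between halfspaces relates to distance between their parameters.

**Lemma 2.** *Let $f=\operatorname{sign}(w\cdot x-b)$ and $f'=\operatorname{sign}(w'\cdot x-b')$, and put $\Delta=|w-w'|+|b-b'|$.*

1. *If $|w|\ge1$, then $V(f,f')\le C\Delta$.*
2. *If $|w|=1$ and $f$ is $\gamma$-balanced, then $|b|\le C_\gamma$, and $P^*(|w\cdot X-b|\le h)\ge c_\gamma\min\{h,1\}$ for all $h>0$.*
3. *If in addition $|w'|=1$, then $V(f,f')\ge c_\gamma\min\{\Delta,1\}$.*

Our plan is to split the unknown normal vector, up to a small error, as $u+r$. The vector $u$ comes from a short list, and $r\cdot X$ is almost independent of $(Y,u\cdot X)$. The term $r\cdot X$ then acts only as a random threshold, and some fixed threshold does at least as well.

To measure independence we use a smoothed sign function. Let $U$ have density proportional to $(\sin(x/4)/x)^4$, and put
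$$\Phi(s)=\mathbf E\operatorname{sign}(s+\delta U).$$
The variable $U$ has finite variance, and its characteristic function is supported in $[-1,1]$. By Fourier inversion, its density and all derivatives of that density are bounded by $1/\pi$. Hence
$$\|\Phi^{(j)}\|_\infty\le\delta^{-j}\qquad\text{for all }j\ge0.\tag{4}$$

**Lemma 3** (Decoupling)**.** *Let $\delta,\rho\in(0,1/2]$. Let $(S,Z,Y)$ take values in $[-1/\delta,1/\delta]\times\mathbb R^m\times\{-1,1\}$, with $m\le d$. Suppose that $Z$ is log-concave, and that $e\cdot Z$ has density at most $Ae^{-|z|/A}$ for every unit vector $e$.*

*From independent copies of $(S,Z,Y)$ one can compute, in time $T(\delta)/\rho$, a list $\mathcal L$ of at most $T(\delta)$ vectors of norm at most $2$ with the following property. For each fixed $v$ with $|v|\le1$, with probability at least $1-\rho$ there are $u\in\mathcal L$ and $r\in\mathbb R^m$ such that $|r|\le1$, $|v-u-r|\le\delta$, and*
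$$\Big|\mathbf E\big[Y\Phi(S+u\cdot Z+r\cdot Z+t)\big]-\mathbf E\big[Y\Phi(S+u\cdot Z+r\cdot Z'+t)\big]\Big|\le\delta^2\quad\text{for all }t\in\mathbb R.\tag{5}$$
*Here $Z'$ is an independent copy of $Z$. The Gaussian form of (1) applies if $Z$ is Gaussian.*

The proof, in §A.2, uses the Poincaré inequality to find a subspace of dimension *linear* in $\Lambda$ such that (5) holds for every $r$ orthogonal to it. By (F3) this dimension is $O(\ln d)$, which is just small enough for exhaustive search.

**Theorem 4.** *Let $X$ be isotropic log-concave and let the labels be arbitrary. For $\delta,\rho\in(0,1/2]$, there is an algorithm that runs in time $T(\delta)/\rho$ and, with probability at least $1-\rho$, returns a halfspace with excess risk at most $\delta$.*

*Proof.* Apply Lemma 3 with $S=0$ and $Z=X$, as (F2) permits. Take as candidates the two constants and the halfspaces $\operatorname{sign}(u\cdot x/|u|-b)$, for nonzero $u\in\mathcal L$ and $b\in\delta\mathbb Z\cap[-1/\delta,1/\delta]$.

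If $f^*$ is constant, it is a candidate. Otherwise write $f^*=\operatorname{sign}(v\cdot x+t)$ with $|v|=1$, and take $u,r$ from the lemma. Consider the randomized classifiers
$$f_1=\operatorname{sign}\big((u+r)\cdot x+t+\delta U\big),\qquad f_2=\operatorname{sign}(u\cdot x+r\cdot Z'+t+\delta U).$$
Lemma 2(1) gives $R(f_1)\le R(f^*)+C\delta$, and (5) gives $R(f_2)\le R(f_1)+\delta^2$.

The classifier $f_2$ is a mixture of halfspaces $\operatorname{sign}(u\cdot x+\tau)$, so one of these has risk at most $R(f_2)$. It disagrees with some candidate with probability at most $C\delta$. This follows from Lemma 2(1) if its normalized threshold is at most $1/\delta$ in absolute value, and from Chebyshev's inequality otherwise.

By Hoeffding's inequality, minimizing the empirical risk over the candidates on $C\delta^{-2}\ln(T(\delta)/\rho)$ fresh observations loses at most a further $\delta$, with probability at least $1-\rho$. Rescaling $\delta$ and $\rho$ completes the proof. □

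## 4 When Stochastic Mixability Gives Polynomial Time

In Theorem 4 the exponent of $d$ depends on the desired accuracy. Under stochastic mixability it depends on $\eta$ instead.

**Theorem 5.** *Let $X$ be isotropic log-concave, $\eta\in(0,1]$ and $\epsilon\in(0,1/2)$. Suppose that $(\ell,\mathcal F_\epsilon,P^*)$ is $\eta$-stochastically mixable and that $f^*$ is $\gamma$-balanced. There is an algorithm, depending on $\eta$ and $\gamma$, that runs in time $T(\eta)\,\tilde O(1/\epsilon^2)$ and, with probability at least $2/3$, returns a halfspace with excess risk at most $2\epsilon$.*

*If $(\ell,\mathcal F,P^*)$ is $\eta$-stochastically mixable, then time $T(\eta)\,\tilde O(1/\epsilon)$ suffices.*

The proof rests on a local version of Theorem 4, in which the error is proportional to the distance between $f^*$ and a given starting point. It is obtained in §A.3 by applying Lemma 3 inside a slab.

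**Lemma 6.** *There are $\nu_0>0$ and $C_0\ge1$, depending only on $\gamma$, with the following property. Suppose that $f^*$ is $\gamma$-balanced, and that we are given a halfspace $f$ and a number $\nu\in(0,\nu_0]$ with $V(f,f^*)\le\nu$. For $\delta,\rho\in(0,1/2]$, one can compute in time $T(\delta)/(\nu\rho)$ a list of at most $T(\delta)$ halfspaces which, with probability at least $1-\rho$, contains one with excess risk at most $C_0\nu\delta$.*

Lemma 6 converts a bound on distance into a bound on excess risk, and (3) converts it back. If $\delta$ is a small multiple of $\eta$, each round trip halves the excess risk.

*Proof of Theorem 5.* Put $e_i=2^{-i}\eta\nu_0/3$ and $\delta=\eta/(24C_0)$. Let $I$ be the first index with $e_I\le\epsilon$. We allow each randomized step below a failure probability of $\rho=1/(6I+6)$.

Use Theorem 4 to find $f_0$ with $\mathcal E(f_0)\le e_0$. For $i=0,\dots,I-1$, apply Lemma 6 to $f_i$ with $\nu=3e_i/\eta$. Let $f_{i+1}$ minimize the empirical risk over the resulting list, using $Ce_i^{-2}\ln(T(\delta)/\rho)$ fresh observations. If a step cannot be completed within its time bound, set $f_{i+1}=f_i$.

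Suppose that $\epsilon\le\mathcal E(f_i)\le e_i$. Then $V(f_i,f^*)\le\nu$ by (3), so the list contains a halfspace with excess risk at most $C_0\nu\delta=e_i/8$. By Hoeffding's inequality, $\mathcal E(f_{i+1})\le e_i/2=e_{i+1}$.

By induction, at least one of $f_0,\dots,f_I$ has excess risk at most $\epsilon$. A final empirical risk minimization over these halfspaces, on $\tilde O(1/\epsilon^2)$ observations, loses at most another $\epsilon$. There are at most $2I+2$ randomized steps, so the total failure probability is at most $1/3$. The total time is $T(\eta)\tilde O(1/\epsilon^2)$.

Now suppose that all of $\mathcal F$ is $\eta$-stochastically mixable, so that (3) holds for every halfspace. In step $i$ we then use only $C(\eta e_i)^{-1}\ln(T(\delta)/\rho)$ observations for selection. The excess loss of a listed halfspace $g$ has variance at most $3\mathcal E(g)/\eta$. By Bernstein's inequality, the empirical excess risks satisfy
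$$|\hat{\mathcal E}(g)-\mathcal E(g)|\le\mathcal E(g)/4+e_i/16$$
simultaneously over the list. Thus $\frac34\mathcal E(f_{i+1})\le\frac54\cdot\frac{e_i}8+\frac{e_i}8$, which again gives $\mathcal E(f_{i+1})\le e_{i+1}$. The induction now continues all the way to $f_I$, which we return without a final selection. □

## 5 A Matching Lower Bound

A *statistical query (SQ) algorithm* with tolerance $\tau$ [16] accesses $P^*$ by submitting functions $q\colon\mathbb R^d\times\{-1,1\}\to[-1,1]$. For each it receives an arbitrary number within $\tau$ of $\mathbf E\,q(X,Y)$.

We prove the lower bound for a general margin condition. Let $\beta\colon(0,1]\to(0,\infty)$ be nondecreasing, and extend it by $\beta(0)=\beta(0+)$ and by $\beta(t)=\beta(1)$ for $t>1$. The *$\beta$-margin condition* is
$$\mathcal E(f)\ge\beta\big(V(f,f^*)\big)\,V(f,f^*)\qquad\text{for all }f\in\mathcal F.\tag{6}$$
For a scale $\theta\in(0,1]$, put
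$$\eta=\beta(\theta),\qquad\epsilon=\theta\beta(\theta).\tag{7}$$
Under (6), every $f$ with $\mathcal E(f)\ge\epsilon$ satisfies $\mathcal E(f)\ge\eta V(f,f^*)$, as one sees by treating $V\ge\theta$ and $V<\theta$ separately. So $(\ell,\mathcal F_\epsilon,P^*)$ is $\eta$-stochastically mixable, and Theorem 5 applies. Condition (6) also contains stronger information at scales above $\theta$. The next theorem shows that this information does not reduce the order of the exponent.

**Theorem 7.** *For every $p\ge0$ there are $c,C>0$ such that the following holds. Suppose that $\beta(1)\le c$ and that*
$$\beta(at)\le a^p\beta(t)\qquad\text{for all }a\ge1,\ t>0.\tag{8}$$
*Let $\theta\le1/16$, define $\eta$ and $\epsilon$ by (7), and let $d\ge C\epsilon^{-5}$. Let $\mathcal P$ consist of the distributions for which $X$ is Gaussian, $f^*$ passes through the origin, (6) holds, and $(\ell,\mathcal F,P^*)$ is $\eta$-stochastically mixable.*

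*Then no SQ algorithm with tolerance $d^{-c/\eta^2}$ and at most $e^{c\sqrt d}$ queries achieves excess risk at most $3\epsilon$ with probability at least $1/2$ for every $P^*\in\mathcal P$. This holds even if the algorithm may output an arbitrary classifier.*

We have to hide a halfspace while making it beat every other halfspace by a prescribed amount. The tool is the sign function with its low frequencies removed:
$$g_\Omega(z)=\frac1\pi\int_\Omega^\infty\frac{\sin\xi z}{\xi}\,\mathrm d\xi.\tag{9}$$

**Lemma 8.** *Let $\Omega\ge1$. Then $|g_\Omega|\le1/2$. Moreover, there is a universal $c_1>0$ such that, for Gaussian $X$, every unit vector $w$ and every $f\in\mathcal F$,*
$$\mathbf E\big[g_\Omega(w\cdot X)\,(f_w(X)-f(X))\big]\ge c_1\min\{V(f,f_w),\,1/\Omega\},\qquad f_w(x)=\operatorname{sign}(w\cdot x).$$

We add this function to a visible signal that reveals $f^*$ only up to distance $O(\theta)$. A small correction then gives the following family.

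**Lemma 9.** *Under the conditions of Theorem 7, there are an integer $k\ge7$ with $c/\eta^2\le k\le C/\eta^2$, a function $m_0\colon\mathbb R\to[-1,1]$ with $s\,m_0(s)\ge0$, and a function $G\colon\mathbb R^2\to[-1,1]$ with two properties.*

1. *For every $s$, the function $G(s,\cdot)$ is orthogonal, under the Gaussian measure, to all polynomials of degree at most $k$.*
2. *For every unit vector $v\perp e_1$, there is a $P_v\in\mathcal P$ with $\mathbf E[Y\mid X=x]=m_0(x_1)+G(x_1,v\cdot x)$. Under $P_v$, the halfspace $\operatorname{sign}(x_1)$ has excess risk at least $4\epsilon$.*

*Proof of Theorem 7.* Two independent uniform unit vectors in $e_1^\perp$ have an inner product exceeding $d^{-1/4}$ in absolute value with probability at most $2e^{-c'\sqrt d}$. Hence there is a set $\mathcal V$ of $e^{c''\sqrt d}$ unit vectors in $e_1^\perp$ whose pairwise inner products are at most $d^{-1/4}$ in absolute value.

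Write $G_v(x)=G(x_1,v\cdot x)$. Expanding $G(x_1,\cdot)$ in Hermite polynomials and using Lemma 9(1) gives
$$|\mathbf E[G_vG_{v'}]|\le|v\cdot v'|^{k+1}\le d^{-(k+1)/4}\qquad\text{for distinct }v,v'\in\mathcal V.$$
Let $\tau^2=2d^{-(k+1)/4}$. Then $\tau\le\epsilon$, and $\tau\le d^{-c/\eta^2}$ if $c$ is small enough.

Say that $h\colon\mathbb R^d\to[-1,1]$ *detects* $v$ if $|\mathbf E[hG_v]|>\tau$. If $h$ detects $n$ vectors, then the Cauchy–Schwarz inequality, applied with suitable signs, gives
$$n^2\tau^2\le\mathbf E\Big(\sum\pm G_v\Big)^2\le n+n^2\tau^2/2.$$
Therefore $n\le d^{(k+1)/4}$.

Fix the algorithm's random bits. Answer its queries exactly according to the distribution with Gaussian $X$ and $\mathbf E[Y\mid X]=m_0(X_1)$. The answer to $q$ is valid for $P_v$ unless $(q(\cdot,1)-q(\cdot,-1))/2$ detects $v$.

Let $h$ be the output. If $h$ does not detect $v$, then under $P_v$,
$$\mathbf E[Yh(X)]\le\mathbf E|m_0(X_1)|+\tau=\mathbf E[Y\operatorname{sign}(X_1)]+\tau.$$
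It follows that $\mathcal E(h)\ge4\epsilon-\tau/2>3\epsilon$.

With $Q$ queries, the algorithm can thus succeed for at most $(Q+1)d^{(k+1)/4}$ elements of $\mathcal V$. Since $\eta\ge\epsilon$ and $d\ge C\epsilon^{-5}$, we have $k\le d^{2/5}$. For small $c$ and large $C$, the successes therefore make up less than a quarter of $\mathcal V$. Averaging over the random bits finishes the proof. □

## 6 Connection to the Margin Condition

The generalized margin condition of [1] requires that
$$c_0V(f,f^*)^\kappa\le\mathcal E(f)\qquad\text{for all }f\in\mathcal F.\tag{10}$$
This is (6) with $\beta(t)=c_0t^{\kappa-1}$ on $(0,1]$, which satisfies (8) with $p=\kappa-1$. Solving (7) for $\eta$ and applying Theorems 5 and 7 gives the following.

**Corollary 10.** *Fix $\kappa\ge1$. Let $c_0$ be at most a constant depending on $\kappa$, let $\epsilon\le16^{-\kappa}c_0$, and put*
$$\eta=c_0^{1/\kappa}\epsilon^{(\kappa-1)/\kappa}.$$
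*Consider the distributions that satisfy (10), have Gaussian inputs, and have a $\gamma$-balanced $f^*$, for a fixed $\gamma\le1/2$. Excess risk $2\epsilon$ can be reached in time $d^{C/\eta^2}\exp(C\eta^{-C})\,\tilde O(1/\epsilon^2)$. For $d\ge C\epsilon^{-5}$, every SQ algorithm that reaches it needs tolerance below $d^{-c/\eta^2}$ or more than $e^{c\sqrt d}$ queries.*

Up to a constant factor, this $\eta$ is the value given by Theorem 8 of [1]. Its inverse square is thus the order of the exponent of $d$.

For $\kappa>1$ the lower bound is exponential in a power of $1/\epsilon$. Suppose instead that the inequality in (10) is required of all measurable classifiers $f$. This is Tsybakov's noise condition, under which halfspaces through the origin can be learned in polynomial time [11]. The two versions of the margin condition therefore have very different computational costs.

Even an arbitrarily slow weakening of the case $\kappa=1$ rules out a fixed exponent.

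**Corollary 11.** *Let $\beta$ be positive and nondecreasing on $(0,1]$, with $\beta(1)$ at most a universal constant. Consider the distributions that satisfy (6), have Gaussian inputs, and have a $\gamma$-balanced $f^*$, for a fixed $\gamma\le1/2$.*

1. *If $\beta(0+)>0$, they are all $\beta(0+)$-stochastically mixable, and excess risk $\epsilon$ can be reached in time $\operatorname{poly}(d)\,\tilde O(1/\epsilon)$.*
2. *If $\beta(0+)=0$, there are no constant $K$ and function $M$ such that, for all $\epsilon$ and $d$, an SQ algorithm reaches excess risk $\epsilon$ with number of queries and inverse tolerance both at most $M(\epsilon)d^K$.*

*Proof.* The first part follows from Proposition 1 and Theorem 5.

For the second part, let $\bar\beta(t)=\sup_{0<s\le1}\beta(s)\min\{1,t/s\}$. This function is nondecreasing and at least $\beta$. It satisfies (8) with $p=1$, and $\bar\beta(1)=\beta(1)$. It tends to zero at the origin, because $\bar\beta(t)\le\max\{\beta(\sqrt t),\beta(1)\sqrt t\}$.

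Choose $\theta\le1/16$ with $c/\bar\beta(\theta)^2>K$, apply Theorem 7 to $\bar\beta$, and let $d\to\infty$. □

## 7 Discussion — Related Work

Stochastic mixability, the sets $\mathcal F_\epsilon$ and their relation to the margin condition are due to Van Erven *et al.* [1]. Condition (10) is also called the Bernstein condition [23]. Its statistical consequences, and those of stochastic mixability, are developed in [2, 3, 23]. We are not aware of an earlier analysis of the computational cost of halfspaces under these conditions.

Results (a) and (b) use localization to a slab, a technique developed by Awasthi, Balcan and Long [17], among others. Daniely [18] combined it with polynomial regression to reach risk $(1+\mu)R(f^*)+\epsilon$. His exponent depends on $\mu$, so for constant $R(f^*)$ it grows as the excess risk shrinks. The closest algorithm to ours is that of Awasthi, Balcan, Haghtalab and Zhang [9] for Massart noise. It relies on the fact that, under Massart noise, every classifier with small excess risk is close to $f^*$. This fails under stochastic mixability, which is why we need Lemma 3. Massart noise also allows a running time polynomial in the noise parameter for halfspaces through the origin [10]. Theorem 7 excludes the analogous dependence on $1/\eta$ for SQ algorithms.

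For (c) and (d), the hidden-direction method with matched moments comes from [21], and the counting argument follows [22]. Diakonikolas, Kane, Pittas and Zarifis [8] proved the agnostic bound $d^{\Omega(1/\epsilon^2)}$, which corresponds to constant $\theta$. What is new here is that the hard instance sits at an arbitrary scale $\theta$ and obeys a prescribed margin condition against every halfspace.

For (e), improper learning under log-concave distributions in time $d^{K(\delta)}$ is due to Kalai, Klivans, Mansour and Servedio [6]. Proper learning for Gaussian inputs is due to Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [13], and we claim no priority for the Gaussian case of Theorem 4. From [13] we take the ideas of searching the top eigenspace of a gradient matrix and of replacing the remaining direction by a threshold. Their argument uses the independence of orthogonal Gaussian coordinates, for which Lemma 3 provides a substitute. Our use of the Poincaré inequality is related to the construction of Stein kernels in [19]. Guessing directions one at a time from a spectral subspace appears in [20], and band-limited smoothing is used in [7].

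The results have several limits. The lower bounds concern SQ algorithms only. The Gaussian bounds match in the exponent of $d$, but the upper bound has an additional dimension-free factor $\exp(C\eta^{-C})$. For general log-concave inputs we prove that $K(\eta,\gamma)$ is finite without estimating it. Finally, our exponent depends on $\gamma$. Some such dependence is unavoidable for SQ algorithms, which need $d^{\Omega(\log(1/\gamma))}$ even under Massart noise [12].

## A Additional Material: Proofs

### A.1 Proof of Lemma 2

*Proof.* Project $X$ onto a plane containing $w$ and $w'$, and let $p$ be the density of the projection.

*Part 1.* Dividing all four parameters by $|w|$, we may assume that $|w|=1$. Disagreement at $x$ implies
$$|w\cdot x-b|\le|w-w'||x|+|b-b'|.$$
In the annulus $j\le|x|<j+1$, this set has area at most $4(j+1)^2\Delta$, and $p\le Ce^{-cj}$ there. Summing over $j\ge0$ proves the claim.

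*Part 2.* Let $L$ be the boundary line of $f$. Choose an open side of $L$ that does not contain the origin; it has mass at least $\gamma$. Remove from it the points within distance $c\gamma$ of $L$ and the points of norm greater than $C_\gamma$. By (F2), mass at least $\gamma/2$ remains. So the remainder contains a point $x_+$ with $p(x_+)\ge c_\gamma$.

By (F2) and log-concavity, $p\ge c_\gamma$ on the convex hull of $x_+$ and the disc $|x|\le1/9$. The segment from $0$ to $x_+$ meets $L$ at a point $x_0=\lambda x_+$ with $1-\lambda\ge c_\gamma$. The hull contains the disc of radius $(1-\lambda)/9$ about $x_0$.

We have found a disc $D$ of radius $c_\gamma$, centered at a point $x_0\in L$ with $|x_0|\le C_\gamma$, on which $p\ge c_\gamma$. Both assertions follow.

*Part 3.* Let $a$ be the area of the part of $D$ where $f\ne f'$, so that $a\le C_\gamma V(f,f')$. Let $f''$ be the translate of $f'$ whose boundary passes through $x_0$.

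Both $f$ and $f''$ bisect $D$, and the positive sides of $f'$ and $f''$ are nested. Hence $f'$ and $f''$ disagree on an area of at most $a$ within $D$. This gives $\min\{1,|w'\cdot x_0-b'|\}\le C_\gamma a$.

It also follows that $f$ and $f''$ disagree on a double sector of area at most $2a$, so $|w-w'|\le C_\gamma a$. To conclude, use $|b-b'|\le|w'\cdot x_0-b'|+|w-w'||x_0|$. □

For Example 1, restrict the sum in Part 1 to $j\ge a-1$. This bounds $P^*(f\ne f^*,|X_1|>a)$ by $Ce^{-ca}\Delta$. The same probability is at most $Ce^{-ca}$, so Part 3 bounds it by $Ce^{-ca}V(f,f^*)$. For constant $f$ this bound is immediate.

### A.2 Proof of Lemma 3

*Proof.* Constants may depend on $A$. The density bound gives $\|\operatorname{Cov}Z\|_{\rm op}\le C$. So (F3) holds with $\Lambda=C\ln d\ge1$, and with $\Lambda=1$ in the Gaussian case.

In Steps 1–4 we fix $u$ with $|u|\le2$. We construct a subspace $\mathcal H_u$ such that (5) holds for all $r\perp\mathcal H_u$ with $|r|\le1$. Step 5 then searches over $u$.

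*Step 1: reduction to covariances.* By Chebyshev's inequality, $|S+u\cdot Z|\le C/\delta$ except with probability $\delta^2/8$. Divide this range into $N\le C/\delta^4$ intervals $I_j$ of length at most $\delta^3/8$. Choose points $s_j\in I_j$, and put
$$W_j=Y\,\mathbf 1\{S+u\cdot Z\in I_j\}.$$
By (4), the difference in (5) is within $\delta^2/2$ of
$$\sum_{j=1}^N\operatorname{Cov}\big(W_j,\Phi(s_j+t+r\cdot Z)\big).$$
Put $\zeta=\delta^2/(8N)$. It suffices to show that
$$|\operatorname{Cov}(W_j,h(e\cdot Z))|\le4\zeta\tag{11}$$
for all $j$, all unit vectors $e\perp\mathcal H_u$, and all functions $h(z)=\Phi(s+az)$ with $s\in\mathbb R$ and $a\in[0,1]$.

*Step 2: polynomial approximation.* We claim that there are $k,B,H\ge1$, depending only on $A$ and $\delta$, with the following property. For each such $h$ there is a polynomial $q(z)=\sum_{i\le k}q_iz^i$ such that, for every unit vector $e$,
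$$\mathbf E|h(e\cdot Z)-q(e\cdot Z)|\le\zeta/2,\qquad\mathbf E\,q'(e\cdot Z)^2\le B^2,\qquad\sum_iq_i^2\le H^2.\tag{12}$$

The functions $h$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, they form a totally bounded subset of $L^1(Ae^{-|z|/A}\mathrm dz)$. Polynomials are dense in this space, because the measure has an exponential moment. So finitely many polynomials achieve the first inequality for all $h$. Taking maxima over these polynomials, and using the density bound again, gives $k$, $B$ and $H$.

For Gaussian $Z$, let $q$ be the Taylor polynomial of $h$ at zero. By (4),
$$|h(z)-q(z)|\le\frac{|z/\delta|^{k+1}}{(k+1)!},\qquad|h'(z)-q'(z)|\le\frac1\delta\cdot\frac{|z/\delta|^k}{k!}.$$
The Gaussian $L^2$-norm of $|z/\delta|^i/i!$ is at most $(e\sqrt2/(\delta\sqrt i))^i$, which is at most $2^{-i}$ for $i\ge60/\delta^2$. Since $\zeta\ge c\delta^6$, we may take
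$$k=\lceil C/\delta^2\rceil,\qquad B=2/\delta,\qquad H=\exp(1/\delta).$$

*Step 3: the subspace.* Let $\psi(z)=(z,z^{\otimes2},\dots,z^{\otimes k})$, and write $p_\alpha=\langle\alpha,\psi\rangle$ for a coefficient vector $\alpha$. Define the matrix $\Gamma$ and the vectors $g_j$ by
$$\alpha^\top\Gamma\alpha'=\mathbf E[\nabla p_\alpha(Z)\cdot\nabla p_{\alpha'}(Z)],\qquad g_j=\operatorname{Cov}(W_j,\psi(Z)).$$
Let $\hat{\mathbf E}$ denote the average over a fresh sample, and let $\hat\Gamma$ and $\hat g_j$ be the corresponding empirical quantities. Put $\lambda=\zeta^2/(4\Lambda H^2)$.

By Hölder's inequality and the density bound, all the scalar variables being averaged have second moment at most $d^2(Ck)^{Ck}$. By Chebyshev's inequality, a sample of size $T(\delta)/\rho$ therefore ensures
$$\|\hat\Gamma-\Gamma\|_{\rm op}\le\lambda,\qquad\max_j|\hat g_j-g_j|\le\lambda,\tag{13}$$
except with probability $\rho\delta^2/2$.

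Now compute
$$\alpha_j=(\hat\Gamma+\lambda I)^{-1}\hat g_j,\qquad M=\sum_{j=1}^N\hat{\mathbf E}\big[\nabla p_{\alpha_j}\nabla p_{\alpha_j}^\top\big].$$
Put $\mu=\zeta/(B+1)$ and $D=\lceil4N\Lambda/\mu^2\rceil$. Let $\mathcal H_u$ be spanned by the top $\min\{D,m\}$ eigenvectors of $M$.

*Step 4: proof of (11).* Assume (13), and let $n_j^2=\alpha_j^\top(\hat\Gamma+\lambda I)\alpha_j$ with $n_j\ge0$. Both $\alpha_j^\top\Gamma\alpha_j$ and $\lambda|\alpha_j|^2$ are at most $n_j^2$. Since $|W_j|\le1$, the Poincaré inequality gives
$$n_j^2=\hat g_j\cdot\alpha_j\le\operatorname{Cov}(W_j,p_{\alpha_j}(Z))+\lambda|\alpha_j|\le(\sqrt\Lambda+\sqrt\lambda)\,n_j.$$
Hence $n_j\le2\sqrt\Lambda$ and $\operatorname{tr}M\le4N\Lambda$. This bound is linear in $\Lambda$, whatever the degree $k$. By the choice of $D$, every unit vector $e\perp\mathcal H_u$ satisfies $e^\top Me\le\mu^2$.

Fix such an $e$, and take $q$ from (12). Then $q(e\cdot z)=q_0+p_\alpha(z)$ with $\alpha=(q_1e,\dots,q_ke^{\otimes k})$. Here $|\alpha|\le H$ and $\nabla p_\alpha(z)=q'(e\cdot z)\,e$. By the definition of $\alpha_j$,
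$$\operatorname{Cov}(W_j,q(e\cdot Z))=(g_j-\hat g_j)\cdot\alpha+\lambda\,\alpha_j\cdot\alpha+\hat{\mathbf E}\big[(e\cdot\nabla p_{\alpha_j})\,q'(e\cdot Z)\big].$$
The first term is at most $\lambda H\le\zeta$ in absolute value. The second is at most $\sqrt\lambda\,n_jH\le\zeta$. By the Cauchy–Schwarz inequality, the third is at most
$$(e^\top Me)^{1/2}(\alpha^\top\hat\Gamma\alpha)^{1/2}\le\mu(B^2+\lambda H^2)^{1/2}\le\zeta.$$
Replacing $q$ by $h$ changes the covariance by at most $\zeta$, which proves (11).

*Step 5: the search.* Build a tree with root $u=0$ and depth $\lceil2/\delta^2\rceil$. At each node $u$, compute $\mathcal H_u$ from fresh observations. The children of $u$ are the vectors $u+y$ of norm at most $2$, where $y$ ranges over a $(\delta/2)$-net of the unit ball of $\mathcal H_u$. A cubic grid in $\mathcal H_u$ provides such a net with at most $(C/\delta)^D$ points. Let $\mathcal L$ be the set of all nodes.

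Given $v$, we follow a path from the root along which $|v-u|\le1$. At the current node, write $v-u=a+r$ with $a\in\mathcal H_u$ and $r\perp\mathcal H_u$. If $|a|\le\delta$, stop. Otherwise choose a net point $y$ with $|a-y|\le\delta/2$. Then
$$|v-u-y|^2=|a-y|^2+|r|^2\le|v-u|^2-\tfrac34\delta^2.$$
In particular $|u+y|\le2$, so $u+y$ is a child, and we move to it.

The path stops after visiting at most $2/\delta^2$ nodes. Each node uses fresh observations, so (13) holds at all of them with probability at least $1-\rho$. The final pair $u,r$ then has the required properties.

The tree has $(C/\delta)^{O(D/\delta^2)}$ nodes. In general $D\le C(\delta)\ln d$, so this number is at most $d^{K(\delta)}$. In the Gaussian case $D\le C\delta^{-C}$, so it is at most $\exp(C\delta^{-C})$. The work at each node is $1/\rho$ times a polynomial in $d^k$, $(Ck)^k$, $N$ and $1/\lambda$. In both cases the total is $T(\delta)/\rho$. □

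### A.3 Proof of Lemma 6

*Proof.* Constants may depend on $\gamma$. For $\nu_0\le\gamma/2$, the halfspace $f$ is $\gamma/2$-balanced. Write $f=\operatorname{sign}(w\cdot x-b)$ and $f^*=\operatorname{sign}(w^*\cdot x-b^*)$ with unit normals.

If $\nu_0$ is small enough, Lemma 2 gives $|w-w^*|+|b-b^*|\le C\nu$, $|b^*|\le C$ and $w\cdot w^*\ge1/2$. Let $\sigma=C'\nu$ for a large constant $C'$. Put $S=(w\cdot X-b)/\sigma$, and let $Z$ be the projection of $X$ onto $w^\perp$. Dividing the affine function that defines $f^*$ by $\sigma\,w\cdot w^*$, we obtain
$$f^*(X)=\operatorname{sign}(S+v\cdot Z+t)\qquad\text{with }|v|\le1,\ |t|\le1.$$

*The list.* Let $\mathcal B$ be the event $|S|\le1/\delta$. By Lemma 2(2) and (F2),
$$c\min\{\sigma/\delta,1\}\le P^*(\mathcal B)\le C\sigma/\delta.$$
Conditionally on $\mathcal B$, the vector $Z$ is log-concave by (F1), and it is Gaussian if $X$ is. For a unit vector $e\perp w$, (F2) bounds the conditional density of $e\cdot Z$ by
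$$\frac{C\min\{\sigma/\delta,1\}\exp(-c|z|)}{P^*(\mathcal B)}\le A\exp(-|z|/A),$$
where $A$ depends only on $\gamma$.

Apply Lemma 3, with failure probability $\rho/2$, to the law of $(S,Z,Y)$ given $\mathcal B$. We sample from this law by rejection. Since $P^*(\mathcal B)\ge c\nu$, a total of $T(\delta)/(\nu\rho)$ draws suffices except with probability $\rho/2$. Output the halfspaces
$$\operatorname{sign}(S+u\cdot Z+\tau),\qquad u\in\mathcal L,\quad\tau\in\delta\mathbb Z\cap[-1/\delta,1/\delta].$$

*Comparison with $f^*$.* Take the vectors $u,r$ that Lemma 3 provides for $v$. Let $Z'$ be drawn from the law of $Z$ given $\mathcal B$, with $Z'$, $U$ and $(X,Y)$ independent. Define the randomized classifiers
$$\begin{aligned}f_1&=\operatorname{sign}\big(S+(u+r)\cdot Z+\tau_1\big),&\tau_1&=t+\delta U,\\ f_2&=\operatorname{sign}(S+u\cdot Z+\tau_2),&\tau_2&=r\cdot Z'+t+\delta U.\end{aligned}$$
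Both thresholds satisfy $\mathbf E\tau_i^2\le C$.

In the original coordinates, $f^*$ has normal $w+\sigma v$, whose length is at least one. Lemma 2(1) therefore gives $R(f_1)\le R(f^*)+C\sigma\delta$.

Inside the slab, (5) gives
$$\big|\mathbf E[Y(f_1-f_2)\mathbf 1_{\mathcal B}]\big|\le\delta^2P^*(\mathcal B)\le C\sigma\delta.$$

Outside the slab, both classifiers usually agree with $\operatorname{sign}(S)$. Indeed, each has the form $\operatorname{sign}(S+a\cdot Z+\tau_i)$ with $|a|\le2$. For a unit vector $e\perp w$, the pair $(S,e\cdot Z)$ has density at most $C\sigma\exp(-c|z|)$. Using $(x-1/\delta)_+\le\delta x^2$, we find
$$\Pr\big(f_i\ne\operatorname{sign}(S),\,\mathcal B^c\big)\le C\sigma\,\mathbf E\int\big(2|z|+|\tau_i|-1/\delta\big)_+\exp(-c|z|)\,\mathrm dz\le C\sigma\delta.$$
Together these estimates give $R(f_2)\le R(f^*)+C\sigma\delta$.

Finally, round $\tau_2$ to the nearest grid point. The expected displacement is at most $\delta+\delta\,\mathbf E\tau_2^2\le C\delta$. By Lemma 2(1), this changes the risk by at most $C\sigma\delta$. The rounded classifier is a mixture of listed halfspaces, so one of them has excess risk at most $C\sigma\delta\le C_0\nu\delta$. □

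### A.4 Proof of Lemma 8

*Proof.* We have $g_\Omega(z)=\pi^{-1}\operatorname{sign}(z)\,(\pi/2-\operatorname{Si}(\Omega|z|))$ for $z\ne0$, where the sine integral satisfies $0\le\operatorname{Si}\le\pi$ on $[0,\infty)$. Hence $|g_\Omega|\le1/2$. The truncations of the integral (9) are also uniformly bounded, which justifies exchanging it with expectations.

Let $Z=w\cdot X$, with density $\varphi$. Since $g_\Omega$ is odd, the function
$$D(t)=\mathbf E[g_\Omega(Z)\operatorname{sign}(Z-t)]=2\int_t^\infty g_\Omega(z)\varphi(z)\,\mathrm dz$$
is even, continuous and integrable. Integration by parts shows that its Fourier transform at $\tau>0$ is $2H(\tau)/\tau$, where
$$H(\tau)=\mathbf E[g_\Omega(Z)\sin\tau Z]=\frac1{2\pi}\int_\Omega^\infty\Big(e^{-(\xi-\tau)^2/2}-e^{-(\xi+\tau)^2/2}\Big)\frac{\mathrm d\xi}\xi\ge0.$$
For $\tau\ge\Omega$, restricting this integral to $[\tau,\tau+1]$ gives $H(\tau)\ge c/\tau$.

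Fourier inversion applies, because $D$ is bounded, continuous and integrable with a nonnegative transform. It yields
$$D(0)\pm D(t)=\frac2\pi\int_0^\infty\frac{H(\tau)}\tau(1\pm\cos\tau t)\,\mathrm d\tau\ge\frac c\Omega\,I_\pm(\Omega|t|),\qquad I_\pm(x)=\int_1^\infty\frac{1\pm\cos xy}{y^2}\,\mathrm dy.$$
The functions $I_\pm$ are continuous, are positive for $x>0$, and tend to $1$ at infinity. Moreover $I_+(0)=2$, and $I_-(x)/x\to\pi/2$ as $x\downarrow0$. Therefore
$$D(0)-D(t)\ge c\min\{|t|,1/\Omega\},\qquad D(0)+D(t)\ge c/\Omega.\tag{14}$$

Every halfspace $f$ is either independent of $Z$, or almost surely equal to $\pm\operatorname{sign}(Z-W)$, where $W$ is a normal variable (possibly constant) independent of $Z$. In the first case the quantity to be bounded is $D(0)$. With the minus sign it is $\mathbf E[D(0)+D(W)]$. Both are at least $c/\Omega$ by (14).

With the plus sign, it is at least $c\,\mathbf E\min\{|W|,1/\Omega\}$. Every normal variable satisfies $\mathbf EW^2\le C(\mathbf E|W|)^2$. So the Paley–Zygmund inequality gives
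$$\mathbf E\min\{|W|,1/\Omega\}\ge c\min\{\mathbf E|W|,1/\Omega\}.$$
Since $V(f,f_w)\le\mathbf E|W|$, the lemma follows. □

### A.5 Proof of Lemma 9

*Proof.* Constants may depend on $p$. Let $\alpha=4\pi\theta\le\pi/4$, and define
$$w_v=e_1\cos\alpha+v\sin\alpha,\qquad f_v=\operatorname{sign}(w_v\cdot x),\qquad f_0=\operatorname{sign}(x_1).$$
Then $V(f_0,f_v)=4\theta$, $\sin\alpha\ge8\theta$ and $\tan\alpha\le16\theta$.

*Step 1: the visible signal.* Put $B=8\cdot4^p$ and $m_0(s)=B\operatorname{sign}(s)\beta(|s|)$. For a classifier $f$, write $V_0=V(f,f_0)$. Since $\Pr(|X_1|\le V_0/2)\le V_0/2$,
$$\mathbf E[m_0(f_0-f)]=2B\,\mathbf E\big[\beta(|X_1|)\mathbf 1\{f\ne f_0\}\big]\ge BV_0\,\beta(V_0/2).\tag{15}$$
The halfspaces $f_0$ and $f_v$ can disagree only if $|X_1|\le16\theta|v\cdot X|$. Conditioning on $v\cdot X$ and using (8), we get
$$\mathbf E[m_0(f_0-f_v)]\le2B\,\mathbf E\big[16\theta|v\cdot X|\,\beta(16\theta|v\cdot X|)\big]\le C_1\theta\eta.\tag{16}$$

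*Step 2: the hidden signal.* Put $C_2=(C_1+32\cdot8^p)/c_1$ and $\Omega=1/(C_2\theta\eta)$. If $\beta(1)$ is small enough, then $\Omega\ge1$. For $f\in\mathcal F$, write $V=V(f,f_v)$. We claim that
$$J(f):=\mathbf E\big[(m_0(X_1)+g_\Omega(w_v\cdot X))(f_v-f)\big]\ge4\,\beta(\max\{V,\theta\})\,V.\tag{17}$$

If $V\le1/\Omega$, Lemma 8 gives $J(f)\ge(c_1-2B\beta(1))V$. This is at least $4\beta(1)V$ when $\beta(1)$ is small.

If $V>1/\Omega$, then Lemma 8, (15) and (16) give
$$J(f)\ge32\cdot8^p\,\theta\eta+BV_0\,\beta(V_0/2).$$
For $V\le8\theta$, the first term is at least $4\beta(8\theta)V$ by (8). For $V>8\theta$, we have $V_0\ge V-4\theta\ge V/2$. The second term is then at least $\frac12BV\beta(V/4)\ge4\beta(V)V$. This proves (17).

*Step 3: matching moments exactly.* Let $\omega=8/(C_2\eta)$, so that $\omega\le\Omega\sin\alpha$, and let $k=\lfloor\omega^2/20\rfloor$. For small $\beta(1)$ we have $k\ge7$ and $e^{-\omega^2/8}\le\eta$.

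Let $h_j$ be the orthonormal Hermite polynomials, let $N$ be Gaussian, and put
$$a_j(s)=\mathbf E\big[g_\Omega(s\cos\alpha+N\sin\alpha)\,h_j(N)\big].$$
For $\lambda\ge0$,
$$\big|\mathbf E[e^{i\lambda N}h_j(N)]\big|=\frac{\lambda^je^{-\lambda^2/2}}{\sqrt{j!}}\le2^{j/2}e^{-\lambda^2/4}.$$
By (9), only frequencies $\lambda\ge\omega$ occur in $a_j(s)$. Hence, uniformly in $s$,
$$|a_j(s)|\le\frac{2^{j/2}}\pi\int_\omega^\infty e^{-\lambda^2/4}\,\frac{\mathrm d\lambda}\lambda\le2^{j/2}e^{-\omega^2/4}.$$

For polynomials $q$ of degree at most $k$, Gaussian hypercontractivity [24] states that $\|q\|_4\le3^{k/2}\|q\|_2$. By Hölder's inequality this implies $\|q\|_2\le3^k\|q\|_1$. So on these polynomials, the functional $q\mapsto\mathbf E[qh_j]$ has norm at most $3^k$ with respect to $\|\cdot\|_1$.

By the Hahn–Banach theorem, there are therefore functions $\chi_0,\dots,\chi_k$ with $|\chi_j|\le3^k$ and $\mathbf E[\chi_jh_i]=\mathbf 1\{i=j\}$ for $i\le k$. Define
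$$G(s,t)=g_\Omega(s\cos\alpha+t\sin\alpha)-\sum_{j=0}^ka_j(s)\chi_j(t).$$
Property 1 holds by construction. The subtracted sum is bounded in absolute value by
$$(k+1)(3\sqrt2)^ke^{-\omega^2/4}\le(6\sqrt2)^ke^{-\omega^2/4}\le e^{-\omega^2/8}\le\eta.$$
In particular $|m_0|+|G|\le B\beta(1)+\frac12+\eta\le1$, so the distribution $P_v$ is well defined.

*Step 4: the margin.* Under $P_v$, (17) and the bound on the subtracted sum give, for every $f\in\mathcal F$,
$$R(f)-R(f_v)\ge\tfrac12J(f)-\eta V\ge\beta(\max\{V,\theta\})\,V.$$
Thus $f_v$ is the best halfspace, and (6) holds. The right-hand side is at least $\eta V$, so Proposition 1 gives $\eta$-stochastic mixability. Hence $P_v\in\mathcal P$. Taking $f=f_0$ gives $\mathcal E(f_0)\ge4\theta\beta(4\theta)\ge4\epsilon$. □
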